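\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}\,}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf A SHORT PROOF OF THE MOMENT ESTIMATE}

\vspace{3mm}

{\bf FOR POLYNOMIAL MARTINGALES}

\vspace{6mm}

{\bf Abstract.}
\end{center}

Ostrovsky and Sirota bounded the $L(p)$ norm of a polynomial martingale of degree $d$, with non-random coefficients of unit square sum, by $\gamma(d)(p/\ln p)^d$ times a product of $L(dp)$ norms of the underlying martingale differences. We prove this estimate for all $p\ge2$, with their constant, from the mean value theorem and H\"older's inequality. No martingale inequality is quoted. The argument gives the smaller order $p^{d/2}$, which for fixed $d$ is the exact order of a bound uniform in the number of variables. We also recover their estimate for independent variables.

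\section{Introduction. Notation. The problem and the results.}

Fix a probability space $(\Omega,F,{\bf P})$ with a filtration $F(0)\subset F(1)\subset\dots$, an integer $d\ge1$, and $n\le\infty$. For each $m=1,\dots,d$ let $\xi(1,m),\xi(2,m),\dots$ be real martingale differences: $\xi(i,m)$ is integrable and $F(i)$-measurable, and $\E(\xi(i,m)\mid F(i-1))=0$.

Let $I(d,n)$ be the set of integer tuples $\vec i=(i_1,\dots,i_d)$ with $1\le i_1<\dots<i_d\le n$. Non-random real coefficients $b=\{b(\vec i)\}$ define the {\it polynomial martingale}
\begin{equation}
Q(d,n,b)=\sum_{\vec i\in I(d,n)}b(\vec i)\prod_{m=1}^d\xi(i_m,m),
\qquad \|b\|^2=\sum_{\vec i\in I(d,n)}b^2(\vec i).
\end{equation}
Empty sums are zero, and $Q(d,\infty,b)$ is the almost sure limit of the finite sums. As in \cite{OS}, we write $|\eta|_p=(\E|\eta|^p)^{1/p}$ and
\[
\mu_m(p)=\sup_i|\xi(i,m)|_p,\qquad
V_d(p)=\prod_{m=1}^d\mu_m(dp),\qquad
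W_d(p)=\prod_{m=1}^d\mu_m(p).
\]
Throughout, $p\ge2$, and every $\mu_m$ that occurs in a bound is assumed finite.

\vspace{3mm}

{\bf The problem is to estimate}
\[
U(p;d,n)=\sup_{\|b\|=1}|Q(d,n,b)|_p
\]
{\bf through these unconditional norms, uniformly in $n$.}

\vspace{3mm}

The main theorem of Ostrovsky and Sirota \cite[Theorem 2.1]{OS} is
\begin{equation}\label{OSm}
U(p;d,n)\le\gamma(d)\,\frac{p^d}{(\ln p)^d}\,V_d(p).
\end{equation}
When all the $\xi(i,m)$ are independent, \cite[Theorem 3.1]{OS} gives
\begin{equation}\label{OSi}
U(p;d,n)\le\kappa(d)\,\frac{p^d}{(\ln p)^d}\,W_d(p).
\end{equation}
Here $\gamma(1)=K\approx15.7858$ and $\kappa(1)=K_R\approx1.77638/e$, and both sequences are multiplied by $K(1+1/d)^d$ on passing from $d$ to $d+1$.

{\it We prove the stronger estimates}
\[
U(p;d,n)\le\sqrt{d^d/d!}\;(4p)^{d/2}\,V_d(p)
\]
{\it in the martingale case, and}
\[
U(p;d,n)\le\frac{\sqrt3}{4}\,(4p)^{d/2}\,W_d(p)
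\]
{\it in the independent case.} The whole proof of (\ref{OSm}) is in Section 2.

\vspace{3mm}

The proof in \cite{OS} starts from Os\c{e}kowski's form of the Burkholder--Rosenthal inequality \cite{Ose}. It continues with an induction on the degree, which goes back to Ostrovsky \cite[Theorem 6]{O} and which we keep. A lighter starting point is available in the literature: if $\E(Y\mid X)=0$, then
\begin{equation}\label{Rio}
|X+Y|_p^2\le|X|_p^2+c_p|Y|_p^2,\qquad c_p=p-1 .
\end{equation}
This is due to Rio \cite{Rio}. The proofs of it and its variants that we know go as follows.

\begin{itemize}
\item Rio expands $t\mapsto\E|X+tY|^p$ to second order and solves the resulting nonlinear integral inequality; see also \cite[Theorem 2.2]{DM}.
\item Pinelis \cite{Pin} and Ricard and Xu \cite{RX} work with second derivatives of the squared norm.
\item Huang, Niles-Weed, Tropp and Ward \cite[Sections 4.3, 4.4]{HNTW}, following Naor \cite{Naor}, give a short deduction with $c_p=2(p-1)$. Its input is the two-point inequality of Bonami and Gross, which needs a proof of its own.
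\end{itemize}

Our simplification is to obtain (\ref{Rio}) with $c_p=4p$, which is ample for (\ref{OSm}), by one application of H\"older's inequality to an identity for $\E|X+Y|^p$. There is no differentiation of expectations, no integral inequality and no two-point inequality.

The ingredients are familiar. Pairing $Z$ with $|Z|^{p-2}Z$ is the usual duality map argument of Banach space geometry. Bounding an increment of this power and then cancelling a moment by H\"older's inequality is how Chatterjee \cite{Ch} treats exchangeable pairs. We have not seen (\ref{Rio}) proved by this combination, but we claim no novelty for the inequality itself.

\section{Main result: the martingale case.}

Solving the recursion for $\gamma$ gives
\begin{equation}\label{gam}
\gamma(d)=K^d\,\frac{d^d}{d!}.
\end{equation}
All we need to know about $K$ is that $K\ge2$.

\vspace{3mm}

{\bf Theorem 2.1.} {\it Let $p\ge2$, $d\ge1$, $n\le\infty$, and let $\mu_m(dp)<\infty$ for $m=1,\dots,d$. Then}
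\begin{equation}\label{main}
U(p;d,n)\le\sqrt{d^d/d!}\;(4p)^{d/2}\,V_d(p)
\le\gamma(d)\,\frac{p^d}{(\ln p)^d}\,V_d(p).
\end{equation}

{\bf Proof.}

\vspace{2mm}

{\bf 1. Adding one difference.} Let $q\ge2$ and $X,Y\in L(q)$, with $\E(Y\mid X)=0$. We show that
\begin{equation}\label{one}
|X+Y|_q^2\le|X|_q^2+4q\,|Y|_q^2 .
\end{equation}
Put $Z=X+Y$, and let $x,y,z$ be the $L(q)$ norms of $X,Y,Z$. We may assume $z>x$. For $\varphi(t)=|t|^{q-2}t$ we have $\E Y\varphi(X)=0$, and by the mean value theorem
\[
|\varphi(Z)-\varphi(X)|\le(q-1)\,|Y|\,\big(|X|^{q-2}+|Z|^{q-2}\big).
\]
Hence, by H\"older's inequality,
\[
z^q=\E X\varphi(Z)+\E Y\big(\varphi(Z)-\varphi(X)\big)\le xz^{q-1}+2q\,y^2z^{q-2}.
\]
Thus $z^2\le xz+2qy^2\le\frac12(x^2+z^2)+2qy^2$, which is (\ref{one}).

\vspace{3mm}

{\bf 2. Induction on the degree.} Fix $r=dp$. We claim that for $m=0,\dots,d$, every finite $l\le n$ and all coefficients $b$ on $I(m,l)$,
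\begin{equation}\label{ind}
|Q(m,l,b)|_{r/m}^2\le A_m\|b\|^2,\qquad
A_m=\frac{(4r)^m}{m!}\prod_{s=1}^m\mu_s^2(r).
\end{equation}
For $m=0$ the polynomial is the constant $b$, the exponent is $\infty$, and the claim is trivial. For $m\ge1$ group the terms by their last index:
\begin{equation}\label{dec}
Q(m,l,b)=\sum_{k=1}^l\xi(k,m)\,Q(m-1,k-1,b_k),\qquad b_k(\vec j)=b(\vec j,k).
\end{equation}
The second factor is $F(k-1)$-measurable, so the summands are martingale differences. Add them one at a time by (\ref{one}) with $q=r/m\ge2$, and bound each by H\"older's inequality with $\frac mr=\frac1r+\frac{m-1}r$:
\[
|Q(m,l,b)|_{r/m}^2\le\frac{4r}{m}\sum_{k=1}^l\mu_m^2(r)\,A_{m-1}\|b_k\|^2=A_m\|b\|^2 .
\]

\vspace{1mm}

{\bf 3. The constant.} For finite $n$, the case $m=d$ of (\ref{ind}) is the first inequality in (\ref{main}). For $n=\infty$ it shows that the martingale is bounded in $L(p)$, so the limit exists and Fatou's lemma applies. The second inequality follows from (\ref{gam}), because $d^d/d!\ge1$ and $\ln p\le\sqrt p$, so that $2\sqrt p\le Kp/\ln p$. \hfill$\Box$

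\section{The independent case.}

This section is not needed for Theorem 2.1. The recursion for $\kappa$ gives $\kappa(d)=K_RK^{d-1}d^d/d!$. Since $K_R$ is small, the first degree needs a better constant than $4p$. We obtain it from the leave-one-out identity of Stein's method; see \cite{CRT} for a related proof of Rosenthal's inequality.

\vspace{3mm}

{\bf Theorem 3.1.} {\it Let $p\ge2$, $d\ge1$, $n\le\infty$. Suppose that all the $\xi(i,m)$ are independent and centered, and that $\mu_m(p)<\infty$ for $m=1,\dots,d$. Then}
\begin{equation}\label{indep}
U(p;d,n)\le\frac{\sqrt3}{4}\,(4p)^{d/2}\,W_d(p)
\le\kappa(d)\,\frac{p^d}{(\ln p)^d}\,W_d(p).
\end{equation}

{\bf Proof.}

\vspace{2mm}

{\bf 1. Degree one.} Let $S$ be a finite sum of independent centered variables $\eta_k$ with $a_k=|\eta_k|_p<\infty$. We show that
\begin{equation}\label{lin}
|S|_p^2\le\frac{3p}{4}\sum_ka_k^2 .
\end{equation}
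Normalize so that $\sum a_k^2=1$, and put $S_k=S-\eta_k$ and $\varphi(t)=|t|^{p-2}t$. Since $\E\eta_k\varphi(S_k)=0$,
\begin{equation}\label{loo}
|S|_p^p=\sum_k\E\eta_k\big(\varphi(S)-\varphi(S_k)\big)
=(p-1)\sum_k\int_0^1\E\eta_k^2\,|S_k+t\eta_k|^{p-2}\,dt .
\end{equation}

Let $2\le p\le4$. Jensen's inequality gives $|S_k|_p\le|S|_p$, and so $|S_k+t\eta_k|_p\le|S|_p$ by convexity. H\"older's inequality in (\ref{loo}) now yields $|S|_p^2\le p-1\le3p/4$.

Let $p>4$, and assume (\ref{lin}) for the exponent $q=p-2$. Then $|S_k|_q^2\le\frac{3q}4(1-a_k^2)$. We use Minkowski's inequality in $L(q)$ for the measure $\eta_k^2\,d{\bf P}$, then independence, then the Cauchy--Schwarz inequality:
\[
\E\eta_k^2\,|S_k+t\eta_k|^q\le a_k^2\,\big(|S_k|_q+a_k\big)^q\le a_k^2\,\Big(\frac{3q}4+1\Big)^{q/2}.
\]
Insert this in (\ref{loo}). By the weighted inequality of arithmetic and geometric means,
\[
|S|_p^2\le(p-1)^{2/p}\Big(\frac{3p-2}4\Big)^{1-2/p}
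\le\frac{2(p-1)}p+\frac{(p-2)(3p-2)}{4p}=\frac{3p}4-\frac1p .
\]
This proves (\ref{lin}) for all $p\ge2$.

\vspace{3mm}

{\bf 2. Higher degrees.} Take the natural filtration. The two factors of each summand in (\ref{dec}) are now independent, so their $L(p)$ norms multiply and the exponent stays equal to $p$. Starting from (\ref{lin}) with $\eta_k=b(k)\xi(k,1)$, and using (\ref{one}) with $q=p$ at each further degree, we get
\[
|Q(m,l,b)|_p^2\le\frac3{16}\,(4p)^m\,\|b\|^2\prod_{s=1}^m\mu_s^2(p),\qquad m=1,\dots,d .
\]
This is the first inequality in (\ref{indep}); the case $n=\infty$ follows as before. Finally, $\ln p\le(2/e)\sqrt p$ gives
\[
\frac{\sqrt3}4\,(4p)^{d/2}\le\frac{\sqrt3}{e}\Big(\frac4e\Big)^{d-1}\frac{p^d}{(\ln p)^d},
\]
and it remains to note that $\sqrt3/e<K_R$ and $4/e<K$. \hfill$\Box$

\section{Concluding remarks.}

{\bf A. The exact order in $p$.}

\vspace{2mm}

For fixed $d$, the power $p^{d/2}$ cannot be lowered in a bound valid for all $n$. The example of independent random signs $\xi(i,m)$, for which $V_d(p)=W_d(p)=1$, appears in \cite[Corollary 3]{O}. It can be checked directly. Let $N=\lceil p\rceil$, $n=dN$, and
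\[
Q=\prod_{m=1}^d\Big(N^{-1/2}\sum_{i=(m-1)N+1}^{mN}\xi(i,m)\Big).
\]
This is $Q(d,n,b)$ for some $b$ with $\|b\|=1$. It equals $N^{d/2}$ with probability at least $2^{-dN}$, whence $|Q|_p\ge4^{-d}p^{d/2}$.

\vspace{3mm}

{\bf B. On the sharpness asserted in \cite{OS}.}

\vspace{2mm}

Theorems 2.1 and 3.1 confirm (\ref{OSm}) and (\ref{OSi}), but they show that the factor $(p/\ln p)^d$ is not optimal. In particular, the lower bound (5.2) of \cite{OS} fails for large $p$. For $d=1$ this already follows from Rio's inequality. In the Poisson example (5.4) of \cite{OS}, the growth $(p/\ln p)^d$ comes from $W_d(p)$ itself, and the ratio $|Q|_p/W_d(p)$ equals one.

\vspace{3mm}

{\bf C. Numerical constants.}

\vspace{2mm}

The constant $4q$ in (\ref{one}) is the price of the short proof. If Rio's inequality (\ref{Rio}) is quoted instead, step 2 of Section 2 gives
\[
U(p;d,n)\le V_d(p)\prod_{m=1}^d\Big(\frac{dp}m-1\Big)^{1/2}.
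\]

\end{document}
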